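\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spr}{\mathrm{spr}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf The exact small-gain threshold for adaptation of integral type in
interconnected systems with monotone parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much coupling a network of certainty-equivalence adaptive
controllers can tolerate when the uncertainties are monotone in their
parameters. Target dynamics and couplings have linear $L_2$-gains, the parameters
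lie in known convex bodies, and the regressors are measured on line and may vary
at any rate. We allow every adaptation law of integral type, meaning that the
variation of the estimate on a finite interval is bounded in terms of the
amplitude of the data. In the small-gain condition of Tyukin and van Leeuwen, a
subsystem with $d$ parameters and ratio $\kappa$ of upper to lower growth rates
contributes the factor $1+\kappa$. We find the optimal factor. It equals
$\sqrt{(d+1)(\kappa^2+d)}/(\kappa+d)$ for $\kappa\geq d$, and $\sqrt{d+1}$ when
there is no lower growth rate. For $\kappa\leq d$ it is given by a
finite-dimensional formula and lies within $0.2\%$ of
$(\kappa+1)/(2\sqrt\kappa)$. Below the resulting threshold, decentralized laws
reach the control goal. Above it, for every law of integral type, even a
centralized one, some network of oscillators in the class has an exponentially
growing solution.

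{\it Keywords:} nonlinear parametrization; decentralized adaptive control;
converse small-gain theorem; lower bounds; Helly's theorem
\end{abstract}

\section*{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_{2,I}$ for the $L_2$-norm
of a signal $z$ on an interval $I$, with $\|z\|_{2,T}=\|z\|_{2,[0,T]}$. The Lie
derivative of $\psi$ along $\bff$ is $L_{\bff}\psi$, and $\spr(\Lambda)$ is the
spectral radius of a matrix $\Lambda$. The set of probability vectors in
$\Real^n$ with positive entries is $\Delta_n$, the vector of ones is $\one$, and
$\E_\pi$ is the mean under a distribution $\pi$. A convex body is a compact convex
set with non-empty interior. With the convention $1/\infty=0$, we put
\[
\sigma_\kappa(z)=\max\{z,z/\kappa\}\quad(1\leq\kappa\leq\infty),\qquad
K(\kappa)=\frac{\kappa+1}{2\sqrt\kappa}\quad(1\leq\kappa<\infty).
\]

\section{Introduction}

An adaptive controller inside a network sees only the sum of its own parametric
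mismatch and the action of its neighbours. It may mistake one for the other and so
amplify the coupling. We ask how much of this amplification is unavoidable.

Tyukin and van Leeuwen \cite{TvL} studied decentralized adaptation for
uncertainties that are monotone along a known direction in the parameter space,
with growth rates between $D_1>0$ and $D$. Put $\kappa=D/D_1$. For two subsystems
whose target dynamics have $L_2$-gains $g_1,g_2$ and whose couplings have gains
$\beta_{12},\beta_{21}$, they obtained boundedness and convergence under the
condition
\begin{equation}\label{eq:old}
\beta_{12}\beta_{21}\,g_1g_2\,(1+\kappa_1)(1+\kappa_2)<1 .
\end{equation}
With known parameters the last two factors are not needed. Condition
(\ref{eq:old}) leaves open how far they can be reduced by a better analysis or a
better algorithm. It gives nothing when $D_1=0$, as happens for saturating
nonlinearities.

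Monotone parametrizations have been developed further in \cite{TPvL,BS}, and an
input-to-state small-gain design under persistent excitation is given in
\cite{WK}. These works provide sufficient conditions. For linear parametrization,
the least-mean-squares algorithm is $H^\infty$-optimal with gain one \cite{HSK}.
Related guarantees for a monotone neuron are known in terms of a loss matched to
its activation \cite{HKW}. Limits valid for all feedback laws have been proved in
discrete time \cite{XG,CGHM,Ho,Liu}, where the controller acts with a delay of one
step. In continuous time, nonlinear damping with a dynamic gain can avoid
small-gain conditions \cite{KK}. This amounts to dominating the uncertainty, which
the approach of \cite{TvL} is meant to avoid. Converse small-gain theorems such as
\cite{Sh} concern a fixed linear system. We know of no earlier lower bound for the
class of \cite{TvL} that applies to general adaptation laws and exceeds the linear
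value one.

We keep the control law of \cite{TvL} and allow any causal adaptation law whose
estimate has variation bounded in terms of the amplitude of the data. For
couplings bounded in the $L_2$ sense, parameters in known convex bodies and
regressors of unrestricted rate, we find the optimal replacement $G(d,\kappa)$ for
$1+\kappa$. It is of order $\sqrt{\min\{\kappa,d\}}$, where $d$ is the number of
parameters, and it changes its form at $\kappa=d$. For $\kappa\leq d$, no such law
improves on the gain of the algorithm of \cite{TvL} by more than $0.2\%$. For
larger $\kappa$ the factor levels off at $\sqrt{d+1}$, so the lower growth bound
can be dropped at exactly this price. Our main result is that the same constant
gives the threshold for stability of the closed loop. Above the threshold, each
law fails on a single diverging trajectory with constant unknown parameters.

Some of our tools are borrowed. The upper bound combines exponential weights
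\cite{LW} with a quadratic variant of Rado's centerpoint theorem \cite{Rado}.
Central points were used to learn halfspaces in \cite{MT}, and Helly numbers are
known to govern mistake bounds for classifiers restricted to a given class
\cite{HLM}. In the lower bound we postpone the choice of the true plant, as is
usual in impossibility theorems for feedback \cite{XG}.

Section 2 states the problem. Section 3 gives the optimal gain of one subsystem,
and Section 4 gives the threshold for networks and an example. Section 5
concludes, and Section 6 contains the proofs.

\section{Problem Formulation}

Consider $N$ systems with joint state $\bfx=(\bfx_1,\dots,\bfx_N)$:
\begin{equation}\label{eq:plant}
\dot\bfx_i=\bff_i(\bfx_i,\theta_i,t)+\bfh_i(\bfx,t)+\bfg_i(\bfx_i)u_i,
\qquad u_i\in\Real .
\end{equation}
The constant vector $\theta_i$ is unknown and lies in a known convex body
$\Omega_i\subset\Real^{d_i}$, $d_i\geq1$. The coupling $\bfh_i$ is unknown. The
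dependence of $\bff_i$ on $t$ represents external signals that are measured on
line; their future is not available. Each system has a continuously differentiable
goal function $\psi_i(\bfx_i,t)$ with $L_{\bfg_i}\psi_i\neq0$. All other functions
describing the plant and the target dynamics are continuous. Put
$f_i=L_{\bff_i}\psi_i$ and $h_i=L_{\bfh_i}\psi_i$. As in \cite{TvL}, the control is
\begin{equation}\label{eq:control}
u_i=-(L_{\bfg_i}\psi_i)^{-1}\Bigl(f_i(\bfx_i,\hat\theta_i,t)+\varphi_i(\psi_i,t)
+\frac{\partial\psi_i}{\partial t}\Bigr),
\end{equation}
where $\varphi_i$ prescribes the target dynamics. It leads to
\begin{equation}\label{eq:error}
\dot\psi_i=-\varphi_i(\psi_i,t)+\zeta_i,\qquad
\zeta_i=f_i(\bfx_i,\theta_i,t)-f_i(\bfx_i,\hat\theta_i,t)+h_i(\bfx,t).
\end{equation}

\begin{problem}\normalfont
Suppose that the dimensions $d_i$, the growth rates of the $f_i$ in the
parameters, and the $L_2$-gains of the target dynamics and of the couplings are
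given. Decide whether the estimates $\hat\theta_i$ can be generated so that, in
every network with these data, all solutions of (\ref{eq:plant}),
(\ref{eq:control}) are forward complete and bounded, and
$\psi_i(\bfx_i(t),t)\to0$.
\end{problem}

The next section specifies the growth rates and the ways in which an estimate may
be generated.

\section{Assumptions and optimal gain of a decoupled system}

We omit the index $i$ in this section. Let $\mathcal M(d,\kappa)$ be the set of
pairs $(\alpha,F)$, with $\alpha\in\Real^d$ and $F:\Real^d\to\Real$, such that
\begin{equation}\label{eq:sector}
\kappa^{-1}\alpha^T(\theta-\theta')\leq F(\theta)-F(\theta')\leq
\alpha^T(\theta-\theta')\quad\text{whenever }\alpha^T(\theta-\theta')\geq0 .
\end{equation}
Thus $F$ is a non-decreasing function of $\alpha^T\theta$ with slopes in
$[1/\kappa,1]$. An example is $F(\theta)=\sigma_\kappa(\alpha^T\theta+b)$.

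\begin{assume}[Monotone parametrization]\label{as:mono}
There are $\kappa\in[1,\infty]$ and a known continuous function $\alpha(\bfx,t)$
such that $(\alpha(\bfx,t),f(\bfx,\cdot,t))\in\mathcal M(d,\kappa)$ for all
$\bfx,t$.
\end{assume}

For finite $\kappa$ these are the inequalities of Assumptions 3 and 4 in
\cite{TvL}, with $\alpha$ scaled so that $D=1$. For $\kappa=\infty$ only those of
Assumption 3 remain.

A {\it record} is a triple $(\alpha(t),F_t,y(t))$, $t\geq0$, in which
$(\alpha(t),F_t)\in\mathcal M(d,\kappa)$ and the functions $\alpha(t)$, $y(t)$ and
$(t,\vartheta)\mapsto F_t(\vartheta)$ are continuous. Its {\it size} on $[0,T]$ is
the maximum of $\|\alpha(t)\|+|F_t(0)|+|y(t)|$ on that interval. A trajectory
generates the record
\[
\alpha(t)=\alpha(\bfx(t),t),\qquad F_t=f(\bfx(t),\cdot,t),\qquad
y(t)=F_t(\theta)+\varepsilon(t),
\]
where $\varepsilon(t)$ is the value of the coupling term $h$. Equation
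(\ref{eq:error}) becomes
\begin{equation}\label{eq:zeta}
\dot\psi+\varphi(\psi,t)=\zeta(t)=y(t)-F_t(\hat\theta(t)).
\end{equation}
Hence $y$ is determined by the local trajectory. Conversely, the record and the
estimate drive the equation for $\psi$.

\begin{definition}[Laws of integral type]\label{def:law}
An adaptation law assigns to each record a function
$\hat\theta:[0,\infty)\to\Real^d$ such that $\hat\theta(t)$ depends only on the
record on $[0,t]$. The law is of integral type if for all $T,M$ there is
$V(T,M)<\infty$ that bounds the total variation of $\hat\theta$ on $[0,T]$ for all
records of size at most $M$ on $[0,T]$.
\end{definition}

A law may depend on the initial state and on all known constants. Nothing is
assumed about its order, its smoothness or the growth of $V$. The algorithm of
\cite{TvL} has a proportional part, but it is shown there to satisfy
\begin{equation}\label{eq:grad}
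\dot{\hat\theta}=\Gamma\,\zeta(t)\,\alpha(t),\qquad\Gamma=\Gamma^T>0 .
\end{equation}
By Gronwall's inequality it is of integral type. So are its versions with leakage,
dead zone, projection or a gain that grows with time. So is switching with a dwell
time among bounded candidates.

The definition excludes estimates that follow the regressor instantaneously. Such
estimates can conceal domination: if $F_t(\theta)=\alpha(t)^T\theta$ and
$\|\alpha(t)\|=1$, then $\hat\theta=\mu\psi\alpha$ simply adds the feedback
$-\mu\psi$ to the target dynamics.

We look for the least $\gamma$ for which a law can ensure
\begin{equation}\label{eq:gain}
\|\zeta\|_{2,T}\leq\gamma\|\varepsilon\|_{2,T}+C,\qquad
\zeta=y-F_t(\hat\theta),\quad\varepsilon=y-F_t(\theta),
\end{equation}
for all records, all $\theta\in\Omega$ and all $T$. For finite $\kappa$ and
$s,\lambda\in\Delta_n$, put
\begin{equation}\label{eq:R}
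R(s,\lambda)=\max_{\omega\in[1,\kappa]^n}
\frac{\sum_j\omega_j^2s_j^2/\lambda_j}{\bigl(\sum_j\omega_js_j\bigr)^2},\qquad
J(s)=\inf_{\lambda\in\Delta_n}R(s,\lambda),
\end{equation}
and define
\begin{equation}\label{eq:G}
G(d,\kappa)=\max_{1\leq n\leq d+1}\ \sup_{s\in\Delta_n}\sqrt{J(s)},\qquad
G(d,\infty)=\sqrt{d+1}.
\end{equation}
The Cauchy--Schwarz inequality gives $J(s)\geq1$, and the uniform $\lambda$ gives
$J(s)\leq n$.

\begin{theorem}[Optimal gain of a decoupled system]\label{th:gain}
Let $\Omega\subset\Real^d$ be a convex body and let $1\leq\kappa\leq\infty$.

P1) For all $\gamma>G(d,\kappa)$ and $C>0$, some law of integral type with values
in $\Omega$ satisfies (\ref{eq:gain}).

P2) For $0\leq\gamma<G(d,\kappa)$, no law of integral type satisfies
(\ref{eq:gain}) with any constant $C$. This remains true if only records of size
at most one on $[0,T]$ are considered.

P3) If $\kappa<\infty$, law (\ref{eq:grad}) satisfies (\ref{eq:gain}) with
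$\gamma=K(\kappa)$ and some $C$.
\end{theorem}

\begin{theorem}[Value of the optimal gain]\label{th:value}
Let $\kappa$ be finite.

V1) If $\kappa\geq d$, then
\[
G(d,\kappa)=\frac{\sqrt{(d+1)(\kappa^2+d)}}{\kappa+d}.
\]

V2) If $\kappa\leq d$, then $0.998\,K(\kappa)\leq G(d,\kappa)\leq K(\kappa)$.

V3) If $\kappa=a/b$ with positive integers satisfying $a+b\leq d+1$, then
$G(d,\kappa)=K(\kappa)$. If $\kappa>d$, or if $\kappa$ is irrational, then
$G(d,\kappa)<K(\kappa)$.
\end{theorem}

Statement P3) is elementary and is included for comparison. With P2), V2) and V3)
it shows that (\ref{eq:grad}) is almost optimal for $\kappa\leq d$, and exactly
optimal for $\kappa=1,\dots,d$. The last part of V3) explains why V2) is not an
equality.

The law in P1) holds the estimate at a central point of a weighted grid in
$\Omega$. Its memory and learning rate grow with time, and its purpose is to show
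that P2) is tight. It uses $y$ only through the integrals
$\int yF_t(\vartheta)\,dt$ at fixed $\vartheta$. If $dF_t(\vartheta)/dt$ is
available from measurements, integration by parts removes $\dot\psi$ from these
integrals, as in the finite-form algorithms of \cite{TvL,TPvL}. Otherwise the law
uses the derivative of the local goal function.

\section{Main Results}

We return to the network. Fix numbers $g_i>0$ and $\beta_{ij}\geq0$. In the next
two assumptions the constants $C$ may depend on the initial state, but not on $T$.

\begin{assume}[Goal functions and target dynamics]\label{as:target}
Along any trajectory, boundedness of $\psi_i$ implies boundedness of $\bfx_i$. The
function $\varphi_i$ is locally bounded in $\psi_i$, uniformly in $t$. Solutions
of $\dot\psi_i=-\varphi_i(\psi_i,t)+\zeta_i$ satisfy
\[
\|\psi_i\|_{2,T}\leq g_i\|\zeta_i\|_{2,T}+C,
\]
and $\max_{[0,T]}|\psi_i|$ is bounded by a non-decreasing function of
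$\|\zeta_i\|_{2,T}$ that depends only on the initial state.
\end{assume}

\begin{assume}[Couplings]\label{as:coupling}
Along any trajectory,
\[
\|h_i\|_{2,T}\leq\sum_j\beta_{ij}\|\psi_j\|_{2,T}+C .
\]
\end{assume}

These are the corresponding conditions of \cite[Theorem 2]{TvL}, for linear gains
and $N$ systems. The coupling bound is in the integral form that is used in the
example of \cite{TvL}.

The lower bound is realized by oscillators of the same shape as in that example:
\begin{equation}\label{eq:osc}
\begin{split}
\dot x_{i1}&=x_{i2},\qquad
\dot x_{i2}=f_i(x_{i1},\theta_i,t)+k_i(t)\sum_j\beta_{ij}x_{j1}+u_i,\\
f_i&=\sigma_{\kappa_i}\Bigl((1+x_{i1}^2)^m
\bigl(\xi_i(t)^T\theta_i+\xi_{i0}(t)\bigr)\Bigr),\\
\psi_i&=x_{i1}+x_{i2},\qquad\varphi_i=\psi_i/g_i,\qquad
\alpha_i=(1+x_{i1}^2)^m\xi_i(t).
\end{split}
\end{equation}
A {\it centralized} law produces all $N$ estimates from all $N$ records.
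Definition \ref{def:law} applies to it with the largest of the $N$ sizes. A
closed-loop solution is a locally absolutely continuous $\bfx$ that satisfies
(\ref{eq:plant}), (\ref{eq:control}) almost everywhere, where the estimates are
the response of the law to the records generated by $\bfx$.

\begin{theorem}[Threshold for interconnected systems]\label{th:main}
Let $d_i$, $\kappa_i\in[1,\infty]$, $\Omega_i$, $g_i$ and $\beta_{ij}$ be given,
and let $\Lambda$ be the matrix with entries
\[
\Lambda_{ij}=g_i\,G(d_i,\kappa_i)\,\beta_{ij}.
\]

C1) Suppose that $\spr(\Lambda)<1$. Then there are laws of integral type, each
using only its own record, with the following property. In every network
(\ref{eq:plant}), (\ref{eq:control}) that satisfies Assumptions
\ref{as:mono}--\ref{as:coupling}, all maximal solutions are forward complete and
bounded, and $\psi_i(\bfx_i(t),t)\to0$ for all $i$.

C2) Suppose that $\spr(\Lambda)>1$. Then there are a positive integer $m$, numbers
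$\nu,\bar k>0$ and an initial state with the following property. For every
centralized law of integral type there are constant parameters
$\theta_i\in\Omega_i$, continuously differentiable signals with
$\|\xi_i(t)\|+|\xi_{i0}(t)|\leq1$, and continuous signals with
$|k_i(t)|\leq\bar k$, such that network (\ref{eq:osc}) satisfies Assumptions
\ref{as:mono}--\ref{as:coupling} and, under control (\ref{eq:control}), has a
solution from this initial state with
\[
\|\bfx(t)\|\geq e^{\nu t},\qquad\max_i\psi_i(\bfx_i(t))\geq e^{\nu t}
\qquad\text{for all }t\geq0 .
\]
\end{theorem}

With $\hat\theta_i=\theta_i$, the proof of C1) needs only
$\spr\bigl((g_i\beta_{ij})\bigr)<1$. The factors $G(d_i,\kappa_i)$ are therefore
caused entirely by the unknown parameters. By C2), communication between the
adaptation laws does not reduce them.

Statement C2) needs more than P2). A gain bound may fail through a different
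parameter on each horizon, and through disturbances that no coupling produces. In
C2) one parameter must explain the data on every short interval, with a disturbance
that the neighbours are able to supply at that time. We achieve this by repeating
a hard configuration in nested balls of the parameter space. The growth of the
state enlarges the regressors fast enough to compensate for the shrinking of the
balls.

The signals in C2) depend on the law and have no common bound on their rates. The
boundedness and goal-convergence statements of \cite{TvL} do not assume such a
bound either. The degree $m$ depends on the data. We do not assert C2) for the
narrower class of couplings with $|h_i|\leq\sum_j\beta_{ij}|\psi_j|$ pointwise,
and we do not decide the case $\spr(\Lambda)=1$.

\paragraph{Example}
For two systems with $\beta_{11}=\beta_{22}=0$, condition (\ref{eq:old}) is
replaced by
\[
\beta_{12}\beta_{21}\,g_1g_2\,G(d_1,\kappa_1)\,G(d_2,\kappa_2)<1 .
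\]
The oscillators in \cite{TvL} have one parameter each, growth ratios $3$ and $4$,
target gains $1/\lambda_x$ and $1/\lambda_y$, and coupling coefficients $k_1,k_2$.
For them (\ref{eq:old}) reads $|k_1k_2|<0.05\,\lambda_x\lambda_y$. By V1),
$G(1,3)^2=5/4$ and $G(1,4)^2=34/25$. For parameters in known intervals it is
therefore enough that
\[
|k_1k_2|<\lambda_x\lambda_y/\sqrt{1.7}\approx0.767\,\lambda_x\lambda_y .
\]
No laws of integral type achieve a larger constant for all networks with these
data. For two systems with $d$ parameters each and no lower growth bound, the
threshold is $\beta_{12}\beta_{21}g_1g_2=1/(d+1)$.

\section{Conclusion}

For certainty-equivalence control with adaptation of integral type, and under
Assumptions \ref{as:mono}--\ref{as:coupling}, the factor $1+D/D_1$ of \cite{TvL}
can be lowered to $G(d,D/D_1)$ and no further. A lower growth bound is not needed
for a positive coupling margin, but it is needed for a margin independent of the
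number of parameters. We do not know whether a smooth law of integral type and of
fixed order approaches $G$ for $\kappa>d$. We also do not know the closed-loop
threshold when the regressors grow at most linearly in the state.

\section{Proofs of the theorems}

\subsection{Auxiliary results}

We write $G=G(d,\kappa)$ and $\sigma=\sigma_\kappa$, and use two classical facts.
By Helly's theorem, a finite family of convex sets in $\Real^d$ with empty
intersection has a subfamily of at most $d+1$ sets with empty intersection. By
Farkas' lemma, if finitely many affine inequalities $U_j\geq0$ have no common
solution, then some non-negative combination of the $U_j$ is a negative constant.

\begin{lemma}[Central point]\label{lem:center}
Let $\pi$ be a finitely supported distribution on $\Real^d$. The convex hull $P$
of its support contains a point $c(\pi)$ such that
\[
\bigl(y-F(c(\pi))\bigr)^2\leq G^2\,\E_\pi\bigl(y-F(\theta)\bigr)^2
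\]
for all $(\alpha,F)\in\mathcal M(d,\kappa)$ and all $y\in\Real$.
\end{lemma}

\noindent{\it Proof.}
The set $\mathcal M(d,\kappa)$ is invariant under
$(\alpha,F)\mapsto(-\alpha,-F)$. It is therefore enough to find a point of $P$
that lies in all the sets
\[
\mathcal H=\{c:\ F(c)\geq y-r\},\qquad r>G\bigl(\E_\pi(y-F)^2\bigr)^{1/2}.
\]
Since $G\geq1$, each such set contains a point of the support. Discard those equal
to $\Real^d$. Each remaining set is a halfspace $\{U\geq0\}$, where
$U(\theta)=\alpha^T\theta-b$, and $F=y-r$ on its boundary. Put $W=(F-y+r)/r$. By
(\ref{eq:sector}), at every point $rW$ equals $U$ times a number in
$[1/\kappa,1]$. Moreover,
\begin{equation}\label{eq:W}
\E_\pi(1-W)^2<G^{-2}.
\end{equation}

Suppose that the required point does not exist. As $P$ is compact, finitely many
of the sets $\mathcal H$ have no common point in $P$. Write $P$ as a finite
intersection of halfspaces. Apply Helly's theorem to all these halfspaces
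together, and then Farkas' lemma. The affine functions that define $P$ are
non-negative on the support of $\pi$. Dropping them, and dropping terms with zero
coefficient, we obtain
\[
\sum_{j=1}^n\mu_jU_j<0\ \text{ on the support of }\pi,\qquad
\mu_j>0,\quad1\leq n\leq d+1,
\]
where each $U_j$ comes from a set $\mathcal H$ with data $r_j,W_j$.

Let $\kappa=\infty$. At each point of the support some $U_j$ is negative, and then
$W_j\leq0$. Hence $\sum_j\E_\pi(1-W_j)^2\geq1$. This contradicts (\ref{eq:W}),
because $G^2=d+1$.

Let $\kappa<\infty$. Scale the $\mu_j$ so that the numbers $s_j=\mu_jr_j$ sum to
one. At each point of the support, $U_j=\omega_jr_jW_j$ with
$\omega_j\in[1,\kappa]$. Thus $\sum_j\omega_js_j<\sum_j\omega_js_j(1-W_j)$. The
Cauchy--Schwarz inequality gives
\[
1\leq R(s,\lambda)\sum_j\lambda_j(1-W_j)^2\qquad\text{for every }
\lambda\in\Delta_n .
\]
Taking the mean and then the infimum over $\lambda$, we get
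$1\leq J(s)\max_j\E_\pi(1-W_j)^2$. This again contradicts (\ref{eq:W}).\done

\begin{lemma}[Hard configuration]\label{lem:hard}
Let $0<\gamma<G$. There are $a_1,\dots,a_n\in\Real^d$ and a finitely supported
distribution $\pi$ of a vector $v$ in the unit ball such that
\[
\min_ja_j^Tc\leq0\ \text{ for all }c\in\Real^d,\qquad
\max_j\E_\pi\bigl(1-\sigma(a_j^Tv)\bigr)^2<\gamma^{-2}.
\]
\end{lemma}

\noindent{\it Proof.}
It suffices to find $n\leq d+1$, $s\in\Delta_n$ and a finitely supported
distribution on $\mathcal L=\{U\in\Real^n:s^TU=0\}$ with
$\E(1-\sigma(U_j))^2<\gamma^{-2}$ for all $j$. Indeed, we then take for $a_j^T$
the rows of a linear map of $\Real^d$ onto $\mathcal L$, scaled so that every
point of the support has a preimage in the unit ball. The first property follows
from $\sum_js_ja_j=0$.

For $\kappa=\infty$, take $n=d+1$ and uniform $s$. Let one uniformly chosen
coordinate of $U$ equal $-d$, and let the others equal $1$. Each mean is then
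$1/(d+1)$.

For $\kappa<\infty$, choose $s$ with $J(s)>\gamma^2$ and suppose that no such
distribution exists. Then the convex hull of the vectors $((1-\sigma(U_j))^2)_j$,
$U\in\mathcal L$, is disjoint from the open convex set
$\{z:\max_jz_j<\gamma^{-2}\}$. A separating hyperplane gives a probability vector
$\lambda$ with $\sum_j\lambda_j(1-\sigma(U_j))^2\geq\gamma^{-2}$ on $\mathcal L$.
After mixing $\lambda$ with a small multiple of the uniform vector, we have
$\lambda\in\Delta_n$ and
\begin{equation}\label{eq:sep}
\sum_j\lambda_j(1-\sigma(U_j))^2>1/J(s)\qquad\text{for all }U\in\mathcal L .
\end{equation}
Let $\omega$ attain the maximum $R=R(s,\lambda)\geq J(s)$, and put
\[
p_j=\frac{\omega_js_j}{\sum_l\omega_ls_l},\qquad W_j=1-\frac{p_j}{R\lambda_j}.
\]
Then $\sum_jp_jW_j=0$ and $\sum_j\lambda_j(1-W_j)^2=1/R$. Since
$\sigma^{-1}(z)=\min\{z,\kappa z\}\leq\omega_jz$, the sum
$\sum_js_j\sigma^{-1}(W_j)$ is non-positive. With $\one$ in place of $W$, this sum
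equals one. It therefore vanishes at some point $W'$ of the segment from $W$ to
$\one$. The vector with entries $U_j=\sigma^{-1}(W'_j)$ lies in $\mathcal L$, and
for it the left side of (\ref{eq:sep}) is at most $1/R$. This is a
contradiction.\done

The next lemma turns this configuration into records. The output $y$ is prescribed
in advance. The estimate cancels almost none of it, while one fixed parameter
cancels a definite share on every interval of a given partition.

\begin{lemma}[Hard records]\label{lem:records}
Let $0<\gamma_i<G(d_i,\kappa_i)$ for $i=1,\dots,N$. There are $B>0$ and
$q\in(0,1/2]$, depending only on the $\gamma_i,d_i,\kappa_i,\Omega_i$, with the
following property. Take any centralized law of integral type, any smooth
functions $y_i(t)\geq0$ and any $\tau,\delta>0$. Put $I_l=[l\tau,(l+1)\tau]$ for
$l=0,1,\dots$ Then there are $\theta_i\in\Omega_i$ and smooth functions
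$\alpha_i(t)$, $b_i(t)$ such that the records $(\alpha_i,F_{i,t},y_i)$ with
$F_{i,t}(\vartheta)=\sigma_{\kappa_i}(\alpha_i(t)^T\vartheta+b_i(t))$ satisfy:

a) $\|\alpha_i(t)\|+|b_i(t)|\leq B\,y_i(t)\,q^{-l}$ on $I_l$;

b) $\int_0^\infty\max\{F_{i,t}(\hat\theta_i(t)),0\}\,dt\leq\delta$;

c) $y_i(t)-F_{i,t}(\theta_i)=y_i(t)w_i(t)$, where $w_i$ is continuous,
$|w_i|\leq B$, and $\int_{I_l}w_i^2\,dt\leq\tau/\gamma_i^2$ for every $l$.
\end{lemma}

\noindent{\it Proof.}
We build all $N$ records simultaneously on a common time grid, and omit the index
$i$. Take $a_j$ and $\pi$ from Lemma \ref{lem:hard}. Let $A=\max_j\|a_j\|$, and
let $\ell_0<\gamma^{-2}$ be the largest of the means in that lemma. Choose a
closed ball in $\Omega$ with centre $c_0$ and radius $2r_0$. Choose $q$ and $B$ so
that, for every subsystem,
\[
\sqrt{\ell_0+q}+2qA\leq\frac1\gamma,\qquad
B\geq\max\Bigl\{1+2A,\ \frac{A(1+\|c_0\|+2r_0)}{r_0}\Bigr\}.
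\]
Put $r_l=r_0q^l$. We shall define $c_{l+1}=c_l+r_lv_l$ with $\|v_l\|\leq1$. All
the $c_l$ then lie in the chosen ball.

Suppose that $c_l$ and the records up to time $l\tau$ are defined. Divide $I_l$
into equal steps of a length $\tau_l$ specified below. Let $\chi(t)\in[0,1]$ be
smooth, vanish near the ends of every step, and have mean at least $1-q$ on every
step. At the start $t'$ of a step the record has the value $(0,0,y(t'))$, so by
causality $\hat\theta(t')$ is already determined. Choose $j$ with
$a_j^T(\hat\theta(t')-c_l)\leq0$, and on this step put
\[
j(t)=j,\qquad\alpha(t)=y(t)\chi(t)a_j/r_l,\qquad b(t)=-\alpha(t)^Tc_l .
\]
The resulting functions are smooth and satisfy a), whatever choices are made. In
particular, all sizes on $[0,(l+1)\tau]$ are bounded by a number $M_l$ that does
not depend on the step lengths. We choose $\tau_l$ so that
\[
\tau_l\,M_l\,V((l+1)\tau,M_l)\leq2^{-l-1}\delta .
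\]
On the step starting at $t'$ we have $F_t(\hat\theta(t'))\leq0$, and hence
$F_t(\hat\theta(t))\leq M_l\|\hat\theta(t)-\hat\theta(t')\|$. The step contributes
to the integral in b) at most $\tau_lM_l$ times the variation of $\hat\theta$ on
that step. Summing over the steps and over $l$ gives b).

When $I_l$ is completed, define
\[
\ell(v)=\frac1\tau\int_{I_l}\bigl(1-\chi(t)\sigma(a_{j(t)}^Tv)\bigr)^2dt .
\]
By convexity, $(1-\chi z)^2\leq(1-\chi)+\chi(1-z)^2$, so
$\E_\pi\ell(v)\leq q+\ell_0$. Choose $v_l$ in the support of $\pi$ with
$\ell(v_l)\leq q+\ell_0$. This defines $c_{l+1}$ and completes the induction.

Let $\theta=\lim c_l\in\Omega$. For fixed $l$, the vector $v=(\theta-c_l)/r_l$
satisfies $\|v-v_l\|\leq q/(1-q)\leq2q$ and $\|v\|\leq2$. Since $\sigma$ is
positively homogeneous, on $I_l$ we have $y-F_t(\theta)=yw$ with
$w(t)=1-\chi(t)\sigma(a_{j(t)}^Tv)$. This function equals one near the ends of all
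steps, so it is continuous, and $|w|\leq1+2A$. By Minkowski's inequality
$\sqrt{\ell(\cdot)}$ has Lipschitz constant $A$. Therefore
$\sqrt{\ell(v)}\leq\sqrt{\ell_0+q}+2qA\leq1/\gamma$, which proves c).\done

\subsection{Proof of Theorem \ref{th:gain}}

{\it Property P1).} Put $\delta=C/(2\gamma)$. Let epoch $l\geq1$ be the interval
$[T_{l-1},T_l)$ on which $\int_0^t(1+\|\alpha\|^2)\,dt'$ lies in $[l-1,l)$. Fix a
finite set $\Theta_l\subset\Omega$ that has a point within $2^{-l}\delta$ of every
point of $\Omega$. Fix $\eta_l>0$ with
$\eta_l^{-1}\ln|\Theta_l|\leq4^{-l}\delta^2$. During epoch $l$, for
$\vartheta\in\Theta_l$, put
\[
S_t(\vartheta)=\int_{T_{l-1}}^t\bigl(y(t')-F_{t'}(\vartheta)\bigr)^2dt',\qquad
\pi_t(\vartheta)=\frac{e^{-\eta_lS_t(\vartheta)}}
{\sum_{\vartheta'\in\Theta_l}e^{-\eta_lS_t(\vartheta')}}.
\]
The term $\int y^2$ cancels in $\pi_t$. A reset occurs at the start of each epoch.
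Within an epoch, a new reset occurs as soon as some weight has fallen to
$G^2/\gamma^2$ times its value at the previous reset. At a reset time $t'$ we set
$\hat\theta=c(\pi_{t'})\in\Omega$, using a fixed choice of the point in Lemma
\ref{lem:center}. This value is held until the next reset.

Suppose that the record has size at most $M$ on $[0,T]$. At most $1+T(1+M^2)$
epochs meet this interval. In epoch $l$,
\[
\Bigl|\frac d{dt}\ln\pi_t(\vartheta)\Bigr|\leq
\eta_lM^2\Bigl(1+\max_{\vartheta'\in\Omega}\|\vartheta'\|\Bigr)^2 .
\]
The number of resets on $[0,T]$ is thus bounded in terms of $T$ and $M$. Each jump
is at most the diameter of $\Omega$, so the law is of integral type.

Let $t'$ be the last reset not later than $t$. Then
$G^2\pi_{t'}\leq\gamma^2\pi_t$, and Lemma \ref{lem:center} gives
\[
\zeta(t)^2\leq\gamma^2\,\E_{\pi_t}\bigl(y(t)-F_t(\vartheta)\bigr)^2
=-\frac{\gamma^2}{\eta_l}\frac d{dt}\ln\sum_{\vartheta\in\Theta_l}
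e^{-\eta_lS_t(\vartheta)} .
\]
Integrating over $I=[T_{l-1},t]$, $t\leq T_l$, we obtain
\[
\|\zeta\|_{2,I}^2\leq\gamma^2\Bigl(\min_{\vartheta\in\Theta_l}S_t(\vartheta)
+4^{-l}\delta^2\Bigr).
\]
Since $\int_I\|\alpha\|^2\leq1$, the point $\vartheta\in\Theta_l$ nearest to
$\theta$ satisfies $S_t(\vartheta)^{1/2}\leq\|\varepsilon\|_{2,I}+2^{-l}\delta$.
Hence $\|\zeta\|_{2,I}\leq\gamma\|\varepsilon\|_{2,I}+2^{-l}C$. The triangle
inequality for square-summable sequences, applied over the epochs, gives
(\ref{eq:gain}).

\medskip\noindent
{\it Property P2).} Choose $\gamma_1$ with $\gamma<\gamma_1<G$. Apply Lemma
\ref{lem:records} with $N=1$, $\tau=T$, $y\equiv y_0=1/(1+B)$ and $\delta=y_0$. By
a), the record has size at most one on $[0,T]$. By b),
$\int_0^T\zeta\,dt\geq y_0(T-1)$. Together with c) this gives
\[
\|\zeta\|_{2,T}\geq y_0\frac{T-1}{\sqrt T},\qquad
\|\varepsilon\|_{2,T}\leq y_0\frac{\sqrt T}{\gamma_1}.
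\]
As $y_0$ does not depend on $T$, inequality (\ref{eq:gain}) fails for large $T$.

\medskip\noindent
{\it Property P3).} Let
$Y=\frac12(1+1/\kappa)(\hat\theta-\theta)^T\Gamma^{-1}(\hat\theta-\theta)$. By
(\ref{eq:sector}), $\alpha^T(\theta-\hat\theta)=\omega(\zeta-\varepsilon)$ with
$\omega\in[1,\kappa]$. Thus $\dot Y=z(\zeta\varepsilon-\zeta^2)$ with
$z\in[1+1/\kappa,1+\kappa]$. The ends of this interval are the roots of
$z^2-4K^2(z-1)$, where $K=K(\kappa)$. Hence $z^2\leq4K^2(z-1)$, and so
$z\zeta\varepsilon\leq(z-1)\zeta^2+K^2\varepsilon^2$. It follows that
$\dot Y\leq K^2\varepsilon^2-\zeta^2$ and
$\|\zeta\|_{2,T}\leq K\|\varepsilon\|_{2,T}+\sqrt{Y(0)}$. For a fixed initial
estimate, $Y(0)$ is bounded over $\theta\in\Omega$.\done

\subsection{Proof of Theorem \ref{th:value}}

If $\kappa=1$, then $R(s,s)=1$, so $G=1$ and all statements hold. Let
$\mu=\kappa-1>0$ and $K=K(\kappa)$. The square root of the quotient in
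(\ref{eq:R}) is a norm of $\omega$ divided by a positive linear function. Its
sublevel sets are convex, so its maximum is attained at a vertex of the cube. We
identify a vertex with the set $S=\{j:\omega_j=\kappa\}$, write $R_S(s,\lambda)$
for the quotient at that vertex, and put $s(S)=\sum_{j\in S}s_j$. Define
\begin{equation}\label{eq:Phi}
\Phi(t)=\frac{1+(\kappa^2-1)t}{(1+\mu t)^2}
=K^2\left[1-\left(\frac{\mu\,(1-(\kappa+1)t)}{(\kappa+1)(1+\mu t)}\right)^2\right].
\end{equation}
The second form is checked by expansion. It shows that $\Phi\leq K^2$ on $[0,1]$,
with equality only at $t^*=1/(\kappa+1)$. It also shows that $\Phi(1/n)$ increases
with the real variable $n\in[1,\kappa+1]$.

We have $R_S(s,s)=\Phi(s(S))$, and hence $J(s)\leq K^2$; this is a form of the
Kantorovich inequality. For a lower bound, take uniform $s$ and average
$R_S(s,\lambda)$ over all sets of cardinality $l$. Since
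$\sum_j1/\lambda_j\geq n^2$, the average is at least $\Phi(l/n)$. Therefore
\begin{equation}\label{eq:sandwich}
\Phi(l/n)\leq G^2\leq K^2\qquad\text{for all integers }1\leq l\leq n\leq d+1 .
\end{equation}

\medskip\noindent
{\it Property V1).} The claimed value of $G^2$ is $\Phi(1/(d+1))$. By
(\ref{eq:sandwich}), it remains to prove $J(s)\leq\Phi(1/(d+1))$ for
$s\in\Delta_n$, where $n\leq d+1\leq\mu+2$.

We first choose $\lambda$. For $b\geq0$ put
\[
w_j=\max\{\mu s_j,b\},\qquad
r_j=w_j+2+\frac{b^2}{w_j}=\min_{t\geq\mu s_j}\Bigl(t+2+\frac{b^2}t\Bigr).
\]
There is $b\in[0,\mu/(\mu+2)]$ such that
\begin{equation}\label{eq:b}
\sum_js_jr_j=(\mu+2)(1-b^2).
\end{equation}
Indeed, both sides are continuous in $b$. At $b=0$ the left side is at most
$\mu+2$. At $b=\mu/(\mu+2)$ it is at least $2+2b$, which equals the right side
there. Fix such a $b$, and put
\[
c=b^2,\qquad Z=\sum_j\frac{s_j}{r_j},\qquad\lambda_j=\frac{s_j}{r_jZ}.
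\]
Let $S$ be any set of indices and $u=\mu s(S)$. For $j\in S$ we have
$r_j\leq u+2+c/u$. Hence $\mu\sum_{j\in S}s_jr_j\leq u^2+2u+c$, which is also true
for empty $S$. Using $\kappa^2-1=\mu(\mu+2)$ and (\ref{eq:b}), we get
\[
\sum_j\frac{\omega_j^2s_j^2}{\lambda_j}
=Z\Bigl(\sum_js_jr_j+\mu(\mu+2)\sum_{j\in S}s_jr_j\Bigr)
\leq Z(\mu+2)(1+u)^2 .
\]
Since $\sum_j\omega_js_j=1+u$, this gives
\begin{equation}\label{eq:JZ}
J(s)\leq(\mu+2)Z .
\end{equation}

We now bound $Z$. Let $z$ be the random variable equal to $1/w_j$ with probability
$s_j$, and let $z_0=\E z$. From $\max\{\mu s_j,b\}=w_j\leq\mu$ we obtain
\begin{equation}\label{eq:z}
\mu z\geq1,\qquad cz^2\leq1,\qquad cz_0^2\leq1,\qquad1\leq\mu z_0\leq n\leq\mu+2 .
\end{equation}
Put $Q(z)=1+2z+cz^2$ and $H_c(z)=z/(1+2z+cz^2)$, so that $Z=\E H_c(z)$. Equation
(\ref{eq:b}) says that $c=(\mu-\E z^{-1})/(\mu+2+z_0)$. Define
$c_0=(\mu-z_0^{-1})/(\mu+2+z_0)$. Then
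\begin{equation}\label{eq:c0}
c_0-c=\frac{1}{z_0^2(\mu+2+z_0)}\,\E\frac{(z-z_0)^2}{z}\geq0 .
\end{equation}
A direct calculation gives
\[
H_c(z)=H_c(z_0)+H_c'(z_0)(z-z_0)
-\frac{(z-z_0)^2}{Q(z_0)^2}\cdot\frac{2+2cz_0+cz(1-cz_0^2)}{Q(z)} .
\]
By (\ref{eq:z}), the last fraction is at least $1/(1+z)$. Also by (\ref{eq:z}),
$(\mu+2)z\geq z_0$, which is equivalent to
\[
\frac1{1+z}\geq\frac{z_0}{(\mu+2+z_0)z}.
\]
Taking the mean and using (\ref{eq:c0}), we find
\[
Z\leq H_c(z_0)-\frac{z_0^3}{Q(z_0)^2}(c_0-c)\leq H_{c_0}(z_0).
\]
The last step holds because $H_c(z_0)$ is convex in $c\geq0$, with derivative
$-z_0^3/Q(z_0)^2$. By the definition of $c_0$, we have
$1/H_{c_0}(z_0)=(\mu+2)(1-c_0)$. Hence (\ref{eq:JZ}) yields
\[
J(s)\leq\frac1{1-c_0}=\frac{z_0(\mu+2+z_0)}{(1+z_0)^2}
=\Phi\Bigl(\frac1{\mu z_0}\Bigr)\leq\Phi\Bigl(\frac1{d+1}\Bigr),
\]
where we used $1\leq\mu z_0\leq d+1\leq\kappa+1$.

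\medskip\noindent
{\it Property V2).} Let $n\leq d+1$ be an integer with $|n-\kappa-1|\leq1/2$. At
$t=1/n$, the fraction that is squared in (\ref{eq:Phi}) has modulus
\[
\frac{(\kappa-1)|n-\kappa-1|}{(\kappa+1)(n+\kappa-1)}
\leq\frac{\kappa-1}{(\kappa+1)(4\kappa-1)}\leq\frac1{20}.
\]
The last inequality is equivalent to $4\kappa^2-17\kappa+19\geq0$, which always
holds. By (\ref{eq:sandwich}), $G\geq K\sqrt{399/400}>0.998K$.

\medskip\noindent
{\it Property V3).} If $\kappa=a/b$, then $t^*=b/(a+b)$, and (\ref{eq:sandwich})
gives $G=K$ when $a+b\leq d+1$. If $\kappa>d$, then $G^2=\Phi(1/(d+1))<K^2$.

Finally, suppose that $G=K$; we show that $\kappa$ is rational. For some $n$, a
maximizing sequence in (\ref{eq:G}) converges to a probability vector $s$. By
continuity, $R(s,\lambda)\geq K^2$ for every $\lambda\in\Delta_n$. We let the
weights $\lambda_j$ of the zero coordinates of $s$ tend to zero and delete these
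coordinates. Thus we may assume that $s\in\Delta_n$ and $J(s)=K^2$. Then
$\lambda=s$ minimizes $\max_SR_S(s,\lambda)$, and the active sets are those with
$s(S)=t^*$. For an active set, the derivative of $R_S$ in $\lambda_j$ at
$\lambda=s$ is $-\omega_j^2/(1+\mu t^*)^2$. At an interior minimum on the simplex,
some convex combination of the active gradients is a multiple of $\one$. Writing
$\one_S$ for the indicator vector of $S$, we conclude that the linear system
\[
\sum_{S\text{ active}}\pi_S\one_S=t\one,\qquad\sum_{S\text{ active}}\pi_S=1
\]
has a real solution $(\pi,t)$. Its coefficients are integers, so it also has a
rational solution. Multiplying the first equation by $s^T$ shows that $t=t^*$ in
every solution. Hence $\kappa$ is rational.\done

\subsection{Proof of Theorem \ref{th:main}}

{\it Statement C1).} Choose $\gamma_i>G(d_i,\kappa_i)$ such that the matrix
$\Lambda'=(g_i\gamma_i\beta_{ij})$ still has spectral radius less than one, and
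use the laws constructed for P1). Between resets the closed loop is an ordinary
differential equation with continuous right side, so solutions exist locally.
Consider a maximal solution on $[0,T^*)$, and let $p(T)$ be the vector with entries
$\|\psi_i\|_{2,T}$. Assumptions \ref{as:target} and \ref{as:coupling}, and
(\ref{eq:gain}) with $\varepsilon_i=h_i$, give $p(T)\leq\Lambda'p(T)+C'\one$
componentwise, with $C'$ independent of $T<T^*$. Since
$(I-\Lambda')^{-1}=\sum_{l\geq0}(\Lambda')^l$ has non-negative entries, $p(T)$ is
bounded. Then $\|h_i\|_{2,T}$ and $\|\zeta_i\|_{2,T}$ are bounded too. By
Assumption \ref{as:target}, $\psi_i$ and $\bfx_i$ are bounded on $[0,T^*)$.

If $T^*$ were finite, the records would have bounded size on $[0,T^*)$. There
would be finitely many resets, and the solution could be continued. Hence
$T^*=\infty$. By (\ref{eq:error}), $\dot\psi_i$ is the sum of a bounded function
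and a square-integrable one. Thus $\psi_i$ is uniformly continuous. Being
square-integrable, it tends to zero.

\medskip\noindent
{\it Statement C2).} Choose $0<\gamma_i<G(d_i,\kappa_i)$ such that the matrix
$(g_i\gamma_i\beta_{ij})$ has spectral radius $\varrho>1$. By the
Perron--Frobenius theorem there is a non-zero vector $p\geq0$ with
\begin{equation}\label{eq:perron}
g_i\gamma_i\sum_j\beta_{ij}p_j=\varrho\,p_i\qquad\text{for all }i .
\end{equation}
Scale $p$ so that its positive entries are at least one. Choose $\nu>0$ with
\begin{equation}\label{eq:nu}
(1+g_i\nu)(1+2\nu)\sqrt{1+\nu}\leq\varrho\qquad\text{for all }i,
\end{equation}
and put
\[
x_{i1}(0)=p_i,\qquad x_{i2}(0)=2\nu p_i,\qquad
y_i(t)=(g_i^{-1}+\nu)(1+2\nu)p_ie^{\nu t}.
\]
Let $B,q$ be given by Lemma \ref{lem:records}. Put $\bar k=B\max_i\gamma_i$, and
choose an integer $m$ with
\begin{equation}\label{eq:m}
2^m\geq B\max_iy_i(0),\qquad m\geq1+\nu^{-2}\ln(1/q).
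\end{equation}
None of these choices depends on the law.

Now fix a law and apply Lemma \ref{lem:records} with $\tau=\delta=\nu$. It provides
parameters $\theta_i$ and records, and with them the estimates $\hat\theta_i(t)$.
Define a trajectory from the chosen initial state by the linear equations
\begin{equation}\label{eq:traj}
\dot\psi_i=-\psi_i/g_i+y_i-F_{i,t}(\hat\theta_i),\qquad
\dot x_{i1}=-x_{i1}+\psi_i,\qquad x_{i2}=\psi_i-x_{i1}.
\end{equation}
We shall choose the signals in (\ref{eq:osc}) so that this is a closed-loop
solution.

If $p_i=0$, then by a) the $i$-th record vanishes, and $\bfx_i\equiv0$. We then
take $\xi_i$, $\xi_{i0}$ and $k_i$ equal to zero. Let $p_i\geq1$. Without the term
$F_{i,t}(\hat\theta_i)$, the first equation in (\ref{eq:traj}) would have the
solution $(1+2\nu)p_ie^{\nu t}$. By variation of constants and b),
\[
\psi_i(t)\geq(1+2\nu)p_ie^{\nu t}-\nu\geq(1+\nu)p_ie^{\nu t}.
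\]
The second equation then gives $x_{i1}(t)\geq p_ie^{\nu t}$. These bounds prove the
claimed growth. By (\ref{eq:perron}), they also imply
\[
X_i(t):=\sum_j\beta_{ij}x_{j1}(t)\geq\frac{\varrho\,p_ie^{\nu t}}{g_i\gamma_i}>0 .
\]
We can therefore define the following functions of time, with $w_i$ taken from c):
\[
k_i(t)=\frac{y_i(t)w_i(t)}{X_i(t)},\qquad
\xi_i(t)=\frac{\alpha_i(t)}{(1+x_{i1}(t)^2)^m},\qquad
\xi_{i0}(t)=\frac{b_i(t)}{(1+x_{i1}(t)^2)^m}.
\]
The function $k_i$ is continuous. The other two are continuously differentiable,
because $x_{i1}$ is. Since $1+x_{i1}^2\geq2e^{\nu t}$, property a) and
(\ref{eq:m}) give
\[
\|\xi_i(t)\|+|\xi_{i0}(t)|\leq
By_i(0)\,e^{\nu t}\,q^{-t/\nu}\,2^{-m}e^{-m\nu t}\leq1 .
\]
By (\ref{eq:nu}), $|k_i|\leq\gamma_i|w_i|/\sqrt{1+\nu}$. Hence $|k_i|\leq\bar k$,
and by c),
\begin{equation}\label{eq:k}
\int_{I_l}k_i^2\,dt\leq\frac\nu{1+\nu}\qquad\text{for every }l .
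\end{equation}

With these signals, along (\ref{eq:traj}) the regressor of (\ref{eq:osc}) equals
$\alpha_i(t)$, and
\[
f_i(x_{i1}(t),\cdot,t)=F_{i,t},\qquad
F_{i,t}(\theta_i)+k_i(t)\sum_j\beta_{ij}x_{j1}(t)=y_i(t).
\]
The trajectory thus generates exactly the records that were given to the law, and
(\ref{eq:traj}) is the closed loop (\ref{eq:osc}), (\ref{eq:control}).

It remains to check the assumptions for all trajectories of this network.
Assumption \ref{as:mono} holds by the form of $f_i$. Assumption \ref{as:target}
follows from $\dot x_{i1}=-x_{i1}+\psi_i$ and the standard bounds
\[
\|\psi_i\|_{2,T}\leq g_i\|\zeta_i\|_{2,T}+\sqrt{g_i/2}\,|\psi_i(0)|,\qquad
\max_{[0,T]}|\psi_i|\leq|\psi_i(0)|+\sqrt{g_i/2}\,\|\zeta_i\|_{2,T}.
\]
For Assumption \ref{as:coupling}, take any trajectory and write $z=x_{j1}$, so
that $\psi_j=z+\dot z$. For every compact interval $I$ and every $t'\in I$,
\[
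\max_Iz^2\leq z(t')^2+\int_I(z^2+\dot z^2)\,dt .
\]
If $I=I_l\subset[0,T]$, let $t'$ minimize $z^2$ on $I$. Then
$\max_Iz^2\leq(1+1/\nu)\int_I(z^2+\dot z^2)\,dt$, and (\ref{eq:k}) gives
$\int_Ik_i^2z^2\,dt\leq\int_I(z^2+\dot z^2)\,dt$. On the remaining incomplete
interval, take $t'=T$ and use $\int_Ik_i^2\,dt\leq1$. Adding these bounds, we obtain
\[
\int_0^Tk_i^2z^2\,dt\leq\int_0^T(z^2+\dot z^2)\,dt+z(T)^2
=\int_0^T\psi_j^2\,dt+z(0)^2 .
\]
Therefore
$\|h_i\|_{2,T}\leq\sum_j\beta_{ij}\bigl(\|\psi_j\|_{2,T}+|x_{j1}(0)|\bigr)$, which
is Assumption \ref{as:coupling}.\done

\end{document}
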